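# How Often Can Tomography Succeed with Too Few Copies?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an arbitrary state $\rho\in\mathbb C^{d\times d}$ to small trace-norm error $\varepsilon$ takes $\Theta(d^2/\varepsilon^2)$ copies with entangled measurements. Chen, Huang, Li, Liu and Sellke showed that adaptive single-copy measurements need $\Omega(d^3/\varepsilon^2)$. We determine how far this lower bound, and its extension to measurements on $t$ copies at a time, survive when the learner only has to succeed rarely. If $\varepsilon_*$ is the error scale that the available copies normally allow, then for every $\varepsilon\le\varepsilon_*$ the best worst-case success probability is $(\Theta(\varepsilon/\varepsilon_*))^{d^2-1}$.

We then ask for *heralded* success: the learner may abstain, but on every state it must be correct with probability $2/3$ given that it answers. For sufficiently small $\varepsilon$, and below a constant fraction of the usual copy complexity, the worst-case probability of answering is at most $\exp(-\Omega(d^2/\varepsilon^2))$. This exponent is optimal. We give a nonadaptive single-copy protocol that answers with probability $\exp(-O(d^2/\varepsilon^2))$ and uses only $O(d^2/\varepsilon^2)$ copies, the entangled rate. Below a constant fraction of that rate, heralded tomography is impossible with any measurement. The lower bounds come from a differential inequality for the likelihood of each transcript, integrated along a Brownian motion on states.

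## 1 Introduction

We study *quantum state tomography*: given $n$ copies of an unknown $d$-dimensional state $\rho$, output $\widehat\rho$ with $\|\widehat\rho-\rho\|_1\le\varepsilon$.

At constant success probability and small $\varepsilon$, the copy complexity is known. Unrestricted measurements need $\Theta(d^2/\varepsilon^2)$ copies [HHJ+17, OW16]. Single-copy measurements can use $O(d^3/\varepsilon^2)$ copies [KRT17], and Chen, Huang, Li, Liu and Sellke [CHL+23] proved that adaptivity does not improve this. For adaptive measurements on at most $t$ copies at a time, a sequence of works [CLL24, PSW26, KLMR26, NZ26] showed that the answer has order
$$n_*=\frac{d^3}{\min\{\sqrt t,d\}\,\varepsilon^2}.$$

The theorem of [CHL+23] is a *strong converse*: for large $d$, a learner with $o(d^3/\varepsilon^2)$ copies succeeds with probability $o(1)$. Its central estimate, a bound on how much the data can tilt the posterior, holds for every sequence of outcomes, however unlikely. This raises two questions. How small is the success probability? And does the lower bound survive *postselection*, where the learner keeps only the runs it likes?

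**Our Results.** We answer the first question for all $d\ge2$ and $n,t\ge1$. Put
$$\Lambda=\frac{n\min\{\sqrt t,d\}}{d},\qquad \varepsilon_*=\min\Big\{1,\frac d{\sqrt\Lambda}\Big\}.$$
Up to a constant, $\varepsilon_*$ is the error achievable with probability $2/3$.

**Theorem 1.1** (see Theorem 3.5). *For $0<\varepsilon\le\varepsilon_*$, the best worst-case success probability of an adaptive $t$-copy protocol lies between $(c\varepsilon/\varepsilon_*)^{d^2-1}$ and $(C\varepsilon/\varepsilon_*)^{d^2-1}$, for absolute constants $c,C>0$.*

So it is optimal, up to these constants, to run ordinary tomography and guess the remaining digits. Such a learner does not know when its guess is right.

For the second question, call a protocol *heralded* if it may abstain and, on every state, is correct with probability at least $2/3$ given that it answers. Its *yield* is its worst-case probability of answering.

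**Theorem 1.2** (see Theorems 3.7 and 6.1). *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $d\ge2$, $t\ge1$ and $\varepsilon\le\varepsilon_0$, the best yield of a heralded adaptive $t$-copy protocol is*
$$\begin{cases}
1,& n\ge Cn_*,\\
\exp(-\Theta(d^2/\varepsilon^2)),& Cd^2/\varepsilon^2\le n\le cn_*,\\
0,& n\le cd^2/\varepsilon^2.
\end{cases}$$
*The middle value is attained by a nonadaptive single-copy protocol.*

The first line is the known upper bound. The middle range is nonempty when $t$ is at most a small constant times $d^2$. For $t=1$, the theorem says that the $\Omega(d^3/\varepsilon^2)$ bound withstands postselection on events of probability $\exp(-cd^2/\varepsilon^2)$. After a constant-factor increase in that exponent, the whole factor-$d$ advantage of entanglement disappears.

We prove two refinements. For infidelity $\gamma$, the corresponding exponent is $\Theta(d^2/\gamma)$, and our protocol uses $O(d^2\gamma^{-1}\log^2(1/\gamma))$ copies (Theorem 6.2). Under the promise $\|d\rho-I\|_{\rm op}\le R$, with $C\varepsilon\le R\le1/2$, the exponent in the middle range becomes $\Theta(d^2R^2/\varepsilon^2)$ (Theorem 3.7 and Proposition 6.3). Hence no argument confined to a neighborhood of $I/d$ with $R=O(\varepsilon)$ can prove Theorem 1.2.

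**Our Techniques.** We view the full-rank states as a symmetric space and bound from below the Laplacian of the log-likelihood of each transcript. The bound depends only on the column lengths of the Young diagrams attached to the measured blocks. We deduce that a heralded learner with too few copies must answer more often, on a logarithmic average, after a small random perturbation of the state. This gain accumulates over $\Theta(1/\varepsilon^2)$ perturbations.

Our protocol applies one random two-outcome test to every copy and answers only if the test never fires. Conditioned on that event, the test operator itself encodes the state.

**Comparison to Prior Work.** From [CHL+23] we take the idea of averaging a log-likelihood ratio over an isotropic perturbation and comparing the result with a volume ratio. For $t=1$, a success bound of $\exp(-\Omega(d^2))$ is within reach of that method. Chen, Li and Liu [CLL24] extended the method to $t\le\varepsilon^{-0.1}$. The bounds for all $t$, due to Keskin, Luo, Majid and Radzihovsky [KLMR26] and to Nayak and Zhou [NZ26], use Fisher information and are stated for success probability $2/3$. Theorem 1.1 implies these bounds in the case with no rank promise.

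Our Laplacian estimate rests on the classical fact that highest weight vectors minimize total variance [DF77]. The bound on one-copy marginals in its proof also appears in [CLL24]. The use of a semigroup to prove a converse is in the spirit of [LvHV20].

**Additional Related Work.** Abstention has been studied in pure-state estimation and metrology [Fiu06, GRC+13, CFJC14] and in hypothesis testing [RLW24]. Asymptotic error exponents for collective tomography are studied in [Key06, GMPW26]. We know of no earlier tradeoff between copies and yield for high-dimensional mixed-state tomography.

## 2 Technical Overview

**Notation.** Let $\mathcal H_0$ be the space of traceless Hermitian $d\times d$ matrices, and let $D=d^2-1$ be its dimension. The letters $c,C$ denote positive absolute constants that may change between occurrences. Fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and infidelity is $1-F$.

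### 2.1 Preliminaries

**Definition 2.1.** A *$t$-copy protocol on $n$ copies* proceeds in rounds. In round $j$, it uses earlier outcomes and private randomness to choose $t_j\le t$ and a POVM on $t_j$ fresh copies. It keeps only classical information, and always $\sum_jt_j\le n$. At the end it outputs a state or abstains. We write $a(\rho)$ for its probability of answering.

Taking $t=n$ allows every measurement. We use the following upper bound.

**Fact 2.2** ([PSW26]; also [NZ26, Theorem 1.2]). *Some $t$-copy protocol on $n$ copies has error at most $C\varepsilon_*$ with probability at least $2/3$ on every state.*

For a partition $\mu$ with row lengths $\mu_i$ and column lengths $\mu'_j$, define
$$\kappa(\mu)=\sum_j(\mu'_j)^2=\sum_i(2i-1)\mu_i .$$

**Fact 2.3** (Schur–Weyl duality; see [OW16, Gre74]). *The space $(\mathbb C^d)^{\otimes t}$ is an orthogonal sum of subspaces indexed by partitions $\mu$ of $t$ with at most $d$ rows. Their projectors $\Pi_\mu$ commute with every $X^{\otimes t}$, and the following hold.*

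1. *On the range of $\Pi_\mu$, the operator $\sum_{i\ne j}\mathrm{SWAP}_{ij}$ equals $\|\mu\|_2^2-\kappa(\mu)$.*
2. *For Hermitian $H$, let $H^{[t]}$ be the sum of $H$ over the $t$ tensor factors. Its eigenvalues on the range of $\Pi_\mu$ have the form $\langle w,\operatorname{spec}H\rangle$, with $w$ majorized by $\mu$. In particular, they are at most $\|\mu\|_2\|H\|_F$ in absolute value.*
3. *Measuring $\{\Pi_\mu\}$ on $\rho^{\otimes t}$ gives the RSK shape of a word of $t$ independent letters with law $\operatorname{spec}\rho$. For this shape, $\mu'_1+\dots+\mu'_j$ is the largest size of a union of $j$ strictly decreasing subsequences.*

### 2.2 Lower Bound

Here is the idea for $t=1$, in heuristic form. Perturb a nearly maximally mixed state $\sigma$ to a random state $\xi$ at distance $\theta=K\varepsilon$, where $K$ is a large constant. As in [CHL+23], the log-probability of any event drops on average by at most $O(n\theta^2/d)$. This is much less than $d^2$ when $n\ll d^3/\varepsilon^2$.

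Apply this to the event that the learner answers with a state near $\sigma$. Under $\sigma$ it has probability about $a(\sigma)$, so under $\xi$ it is not much less likely. But $\xi$ could have come from about $K^D$ well-separated states $\sigma$, and their events are disjoint. All of these events contribute to $a(\xi)$. We should therefore expect
$$\mathbb E\log a(\xi)\ \ge\ \mathbb E\log a(\sigma)+\Omega(d^2).$$
A random walk with steps of size $\theta$ stays well conditioned for $\Theta(1/\theta^2)$ steps. Since $a\le1$ at the end of the walk, we must have $a\le\exp(-\Omega(d^2/\varepsilon^2))$ at the start.

For $t>1$, postselection can also favor unusual Young diagrams, for which the tilt is larger. We show that the cost of reaching these diagrams is too high for this to help.

### 2.3 Upper Bound

Measure a Poisson number of copies, with mean $m$, using the test $\{V,I-V\}$. The outcome $V$ never occurs with probability $e^{-m\operatorname{tr}\rho V}$. If $V$ is proportional to $ZZ^\dagger$ for a Gaussian matrix $Z$, this factor changes the covariance of the columns of $Z$ to $(I+b\rho)^{-1}$ for some $b>0$. Tomography then reduces to classical covariance estimation.

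## 3 Proof of the Lower Bounds

### 3.1 Lower Bound Framework

Replace each effect $A$ of each round by the effects $\Pi_\mu A\Pi_\mu$. Record $\mu$ in the transcript, and let the protocol ignore it. By Fact 2.3, the law of the original outcomes is unchanged. We also include the private randomness in the transcript.

A transcript $x$ then determines the output. Up to a factor independent of $\rho$, its likelihood is
$$L_x(\rho)=\prod_j\operatorname{tr}(A_j\rho^{\otimes t_j}),$$
where $A_j\succeq0$ is nonzero and supported on the range of $\Pi_{\mu^{(j)}}$. Define $\kappa(x)=\sum_j\kappa(\mu^{(j)})$. For an event $S$, write $L_S=\sum_{x\in S}L_x$. For continuous outcomes, read likelihoods as densities and sums as integrals.

**Lemma 3.1.** *Always $\kappa(x)\le dn$. For every state $\rho$, we have $\mathbb E_\rho\, e^{\kappa(x)/d}\le e^{9\Lambda}$.*

*Proof.* Consider one block of size $t$. Its columns have length at most $m=\min\{t,d\}$, so $\kappa(\mu)\le dt$. This gives the first claim.

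Let $h=e^2\sqrt t$, and let $W$ count the boxes in columns longer than $h$. Then $\kappa(\mu)\le ht+mW$. If $W=w\ge1$, Fact 2.3 gives $w$ positions of the random word that are covered by $j=\lfloor w/h\rfloor$ strictly decreasing subsequences.

Break ties between letters at random, so that their relative order is uniform. At most $j^{2w}$ permutations of $w$ elements are unions of $j$ decreasing subsequences, since such a permutation is determined by a $j$-coloring of its positions and one of its values. Hence
$$\Pr[W=w]\le\binom tw\frac{j^{2w}}{w!}\le\Big(\frac{e^2t}{h^2}\Big)^w=e^{-2w}.$$
Thus $\mathbb Ee^W\le2$. As $t^{3/2}/m\ge1$, we get $\mathbb Ee^{\kappa(\mu)/m}\le e^{9t^{3/2}/m}$. Jensen's inequality with exponent $m/d\le1$, together with $\kappa(\mu)\le dt$, gives
$$\mathbb Ee^{\kappa(\mu)/d}\le\exp\big(9t\min\{\sqrt t,d\}/d\big).$$
This bound applies to each round given the past, with $t_j$ in place of $t$. So the partial products of $\exp\big(\kappa(\mu^{(j)})/d-9t_j\min\{\sqrt t,d\}/d\big)$ form a supermartingale. The second claim follows from $\sum_jt_j\le n$. ∎

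### 3.2 Construction of the Hard Distribution

Identify the full-rank states with $\{X\succ0:\det X=1\}$ through $\rho=X/\operatorname{tr}X$. Give this space the metric $\langle A,B\rangle_X=\operatorname{tr}(X^{-1}AX^{-1}B)$. It is the symmetric space $SL_d(\mathbb C)/SU(d)$, and we use these standard properties [Hel78].

- It is complete, has dimension $D$, and has constant Ricci curvature $-d/2$.
- For invertible $g$, the map $\rho\mapsto g\rho g^\dagger/\operatorname{tr}(g\rho g^\dagger)$ is an isometry.
- Its volume measure is proportional to $\det(\rho)^{-d}\,\mathrm d\rho$.
- The unit-speed geodesics from $\rho$ are
$$\rho_H(s)=\frac{\rho^{1/2}e^{sH}\rho^{1/2}}{\operatorname{tr}(\rho e^{sH})},\qquad H\in\mathcal H_0,\ \|H\|_F=1.$$

The Laplacian $\Delta f(\rho)$ is the sum of the second derivatives of $f(\rho_H(s))$ at $s=0$, over an orthonormal basis of $\mathcal H_0$. Let $P_u=e^{u\Delta}$ be the heat semigroup. Write $P_u(\rho,\cdot)$ for the law at time $u$ of the associated Brownian motion started at $\rho$. Its density $p_u(\rho,\sigma)$ with respect to volume is symmetric.

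Define the neighborhoods
$$\mathcal N(\rho,\theta)=\{\rho+H/d:\ H\in\mathcal H_0,\ \|H\|_{\rm op}\le\theta\}.$$
The next lemma is proved in Section 4.

**Lemma 3.2.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $\rho\in\mathcal N(I/d,1/4)$ and $0<\theta\le1/4$. Put $u=c_0\theta^2/d$ and $\mathcal N=\mathcal N(\rho,\theta)$. Let $\mathcal B$ be a trace-norm ball of radius $\varepsilon$ around any state. Then:*

*(a) $P_v(\rho,\mathcal N)\ge1-e^{-d}$ for all $v\le u$.*

*(b) $p_u(\sigma,\xi)\le C_0^D\,p_{2u}(\sigma',\xi)$ for all $\sigma,\sigma'\in\mathcal N$ and all $\xi$.*

*(c) The Lebesgue-uniform distribution on $\mathcal N$ gives $\mathcal B$ mass at most $(C_0\varepsilon/\theta)^D$.*

*(d) $P_u(\rho,\mathcal N\cap\mathcal B)\le(C_0\varepsilon/\theta)^D$.*

### 3.3 The Tilt of the Likelihood

**Lemma 3.3.** *Every transcript satisfies $\Delta\log L_x\ge-\kappa(x)$ at every full-rank state.*

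*Proof.* It suffices to treat one factor $\operatorname{tr}(A\rho^{\otimes t})$, with $A$ supported on the range of $\Pi_\mu$. Let $\tau$ be the state proportional to $(\rho^{1/2})^{\otimes t}A(\rho^{1/2})^{\otimes t}$. It is supported on the same range, and
$$\log\operatorname{tr}\big(A\rho_H(s)^{\otimes t}\big)=\text{const}+\log\operatorname{tr}\big(\tau e^{sH^{[t]}}\big)-t\log\operatorname{tr}(\rho e^{sH}).$$
The second derivative at zero is $\operatorname{Var}_\tau(H^{[t]})-t\operatorname{Var}_\rho(H)$.

Both variances vanish for $H=I$, so we may sum over an orthonormal basis $\{H_b\}$ of all Hermitian matrices. Such a basis satisfies $\sum_bH_b^2=dI$ and $\sum_bH_b\otimes H_b=\mathrm{SWAP}$. Fact 2.3 gives
$$\sum_b\operatorname{tr}\big(\tau(H_b^{[t]})^2\big)=td+\|\mu\|_2^2-\kappa(\mu)$$
and
$$\sum_b\big(\operatorname{tr}\tau H_b^{[t]}\big)^2=\max_{\|H\|_F=1}\big(\operatorname{tr}\tau H^{[t]}\big)^2\le\|\mu\|_2^2 .$$
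Therefore $\sum_b\operatorname{Var}_\tau(H_b^{[t]})\ge td-\kappa(\mu)$. Finally, $t\sum_b\operatorname{Var}_\rho(H_b)\le td$. ∎

The row lengths cancel in this calculation. Only the columns remain, and Lemma 3.1 controls these at every state.

**Corollary 3.4.** *Let $u=\eta/d$ with $0<\eta\le1$. On full-rank states, every transcript satisfies*
$$L_x\le e^{u\kappa(x)}P_uL_x.\tag{1}$$
*For an event $S$ of positive probability, the function $\ell_S=-\log L_S$ satisfies*
$$P_u\ell_S\le(1+\alpha)\ell_S+\beta\tag{2}$$
*for both $(\alpha,\beta)=(\eta,9\eta\Lambda)$ and $(\alpha,\beta)=(0,\eta n)$.*

*Proof.* We have $e^{-2s}\rho\preceq\rho_H(s)\preceq e^{2s}\rho$ for $s\ge0$. So $\log L_x$ and $\log L_S$ are finite and $2n$-Lipschitz, and all expectations below exist. The preceding calculation also shows that $\Delta\log L_x$ is bounded. Dynkin's formula and Lemma 3.3 give
$$P_u\log L_x\ge\log L_x-u\kappa(x).\tag{3}$$
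Jensen's inequality turns this into (1).

By Jensen's inequality again,
$$\log\frac{L_S(\xi)}{L_S(\rho)}\ge\mathbb E_\rho\Big[\log\frac{L_x(\xi)}{L_x(\rho)}\ \Big|\ S\Big].$$
Average over $\xi\sim P_u(\rho,\cdot)$ and apply (3). This gives $P_u\ell_S(\rho)\le\ell_S(\rho)+u\,\mathbb E_\rho[\kappa\mid S]$. By Lemma 3.1, the conditional expectation is at most $dn$, and also
$$\mathbb E_\rho[\kappa\mid S]\le d\log\mathbb E_\rho[e^{\kappa/d}\mid S]\le d\big(9\Lambda+\ell_S(\rho)\big).\qquad∎$$

### 3.4 Main Lower Bounds

**Theorem 3.5.** *Let $d\ge2$, $n,t\ge1$ and $0<\varepsilon\le\varepsilon_*$. For $\rho$ uniform on $\mathcal N(I/d,\varepsilon_*/4)$, every $t$-copy protocol on $n$ copies has error at most $\varepsilon$ with probability at most $(C\varepsilon/\varepsilon_*)^D$. Some such protocol has error at most $\varepsilon$ with probability at least $(c\varepsilon/\varepsilon_*)^D$ on every state.*

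*Proof.* Take $\theta=\varepsilon_*/4$, $\eta=c_0\theta^2$, $u=\eta/d$ and $\mathcal N=\mathcal N(I/d,\theta)$. We bound the sum of maximized likelihoods, known as the Shtarkov sum. By (1) and Lemma 3.2(b),
$$\sum_x\sup_{\rho\in\mathcal N}L_x(\rho)\le C_0^D\ \mathbb E_{\xi\sim P_{2u}(I/d,\cdot)}\sum_xe^{\eta\kappa(x)/d}L_x(\xi)\le C_0^De^{9\eta\Lambda}.$$
The last step uses Lemma 3.1 and Jensen's inequality.

By Lemma 3.2(c), each transcript gives a correct answer on at most a $(C_0\varepsilon/\theta)^D$ fraction of $\mathcal N$. So the average success probability is at most $(C_0^2\varepsilon/\theta)^De^{9\eta\Lambda}$. The first claim follows because $\eta\Lambda\le d^2\le4D/3$.

For the second claim, obtain $\widehat\rho$ from Fact 2.2. Draw $Y$ uniformly from the trace-one Hermitian matrices within trace norm $C\varepsilon_*+\varepsilon/2$ of $\widehat\rho$. With probability at least
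$$\frac23\Big(\frac{\varepsilon/2}{C\varepsilon_*+\varepsilon/2}\Big)^D,$$
we have $\|Y-\rho\|_1\le\varepsilon/2$. In that case a state nearest to $Y$ is within $\varepsilon$ of $\rho$. ∎

We turn to heralded protocols, for which we need much less than conditional success $2/3$. Let $S_\sigma$ be the event that the protocol answers with a state within $\varepsilon$ of $\sigma$. For some $R\le1/2$, assume that
$$a(I/d)>0,\qquad L_{S_\sigma}(\sigma)\ge e^{-d^2}a(\sigma)\quad\text{for all }\sigma\in\mathcal N(I/d,R).\tag{4}$$
Fix an absolute constant $K$ such that $(C_0^2/K)^D\le\frac12e^{-6d^2}$ for all $d\ge2$. Set
$$\theta=K\varepsilon,\qquad\eta=c_0\theta^2,\qquad u=\eta/d,\qquad f=-\log a.$$

**Lemma 3.6.** *Suppose that (4) holds and $\theta\le R/4$. For either pair $(\alpha,\beta)$ in (2), and every full-rank $\rho$,*
$$P_{2u}f(\rho)\le(1+\alpha)^2f(\rho)+3\beta-d^2\,\mathbf 1\{\rho\in\mathcal N(I/d,R/2)\}.$$

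*Proof.* If the indicator is zero, apply (2) twice to the event of answering. Otherwise put $\mathcal N=\mathcal N(\rho,\theta)$, which lies in $\mathcal N(I/d,R)$. Draw $\sigma\sim P_u(\rho,\cdot)$ and then $\xi\sim P_u(\sigma,\cdot)$. For $\sigma\in\mathcal N$, define
$$q(\sigma,\xi)=\frac{L_{S_\sigma}(\xi)}{a(\xi)}=\Pr_\xi\big[\|\widehat\rho-\sigma\|_1\le\varepsilon\ \big|\ \text{the protocol answers}\big].$$

We first show that $q$ is small. By Lemma 3.2(b),
$$\mathbb E[\mathbf 1_{\sigma\in\mathcal N}\,q]\le C_0^D\int P_{2u}(\rho,\mathrm d\xi)\int_{\mathcal N}q(\sigma,\xi)\,P_u(\rho,\mathrm d\sigma).$$
In the inner integral, the conditional law of $\widehat\rho$ does not depend on $\sigma$. Lemma 3.2(d) therefore bounds that integral by $(C_0/K)^D$, and the whole expression is at most $\frac12e^{-6d^2}$. By Lemma 3.2(a), $\Pr[\sigma\in\mathcal N]\ge1/2$. Jensen's inequality conditioned on this event gives
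$$\mathbb E[\mathbf 1_{\sigma\in\mathcal N}\log q]\le-3d^2.\tag{5}$$

For $\sigma\in\mathcal N$ we have $f(\xi)=\ell_{S_\sigma}(\xi)+\log q(\sigma,\xi)$. Apply (2) to the fixed event $S_\sigma$, and then use (4):
$$P_uf(\sigma)\le(1+\alpha)\big(f(\sigma)+d^2\big)+\beta+\mathbb E[\log q\mid\sigma].$$
For $\sigma\notin\mathcal N$, use $P_uf(\sigma)\le(1+\alpha)f(\sigma)+\beta$. Averaging over $\sigma$, with (5) and $\alpha\le1$, yields
$$P_{2u}f(\rho)\le(1+\alpha)P_uf(\rho)+\beta-d^2.$$
One more application of (2) finishes the proof. ∎

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $4K\varepsilon\le R\le1/2$. Suppose that a $t$-copy protocol on $n$ copies satisfies (4).*

1. *If $n\le cn_*$, then $a(I/d)\le\exp(-cd^2R^2/\varepsilon^2)$.*
2. *If $R=1/2$, then $n>cd^2/\varepsilon^2$, for every $t$.*

*Proof.* Let $J=\lfloor R^2/(8\theta^2)\rfloor\ge R^2/(16\theta^2)$, and put $\Phi_j=P_{2ju}f(I/d)$. For $j\le J$ we have $2ju\le c_0(R/2)^2/d$. By Lemma 3.2(a), Brownian motion from $I/d$ then lies in $\mathcal N(I/d,R/2)$ at time $2ju$ with probability at least $1-e^{-d}\ge1/2$.

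Suppose that $3\beta\le d^2/4$. Averaging Lemma 3.6 gives $\Phi_{j+1}\le(1+\alpha)^2\Phi_j-d^2/4$ for $j<J$. Hence
$$\Phi_J\le(1+\alpha)^{2J}\Phi_0-Jd^2/4.\tag{6}$$

For the first claim, take $(\alpha,\beta)=(\eta,9\eta\Lambda)$. The hypothesis says that $\Lambda\le cd^2/\varepsilon^2$, so $3\beta\le d^2/4$ for small $c$. We also have $\Phi_J\ge0$ and $2\eta J\le1$. Thus (6) gives
$$-\log a(I/d)=\Phi_0\ge\frac{Jd^2}{4e}\ge\frac{d^2R^2}{64eK^2\varepsilon^2}.$$

For the second claim, suppose that $n\le cd^2/\varepsilon^2$ and take $(\alpha,\beta)=(0,\eta n)$. Again (6) applies for small $c$. Since $\rho\preceq d\|\rho\|_{\rm op}\cdot I/d$, we have
$$f(\rho)\ge f(I/d)-n\log(d\|\rho\|_{\rm op}).$$
At time $2Ju$, the expectation of the logarithm is at most $\log(5/4)+e^{-d}\log d\le1$. So $\Phi_J\ge\Phi_0-n$. Now (6) gives $n\ge Jd^2/4\ge d^2/(256K^2\varepsilon^2)$, a contradiction for small $c$. ∎

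Taking $R=1/2$ gives both upper bounds on the yield in Theorem 1.2.

## 4 Heat Kernel Estimates: Proof of Lemma 3.2

We use the parabolic Harnack inequality of Li and Yau, applied at times $u$ and $2u$.

**Fact 4.1** ([LY86, Section 2]). *On a complete $D$-dimensional Riemannian manifold with Ricci curvature at least $-K_0$, where $K_0\ge0$, the heat kernel satisfies*
$$p_u(y,z)\le p_{2u}(y',z)\exp\Big(C\big(D+DK_0u+\operatorname{dist}(y,y')^2/u\big)\Big)$$
*for an absolute constant $C$.*

*Proof of (a).* Work with determinant-one matrices, and let $X_v$ be Brownian motion from $I$. Fix a unit vector $w$ and set $\varphi(X)=\log w^\dagger Xw$. Along the geodesic from $X$ in direction $H$, this function equals a constant plus $\log z^\dagger e^{sH}z$, where $z$ is the unit vector proportional to $X^{1/2}w$. It follows that
$$|\nabla\varphi|^2=1-1/d,\qquad\Delta\varphi=d-1.$$
By Itô's formula and Lévy's characterization, $\varphi(X_v)$ is Gaussian with mean $(d-1)v$ and variance $2(1-1/d)v$. For small $c_0$ and $v\le c_0\theta^2/d$, we obtain
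$$\Pr[|\varphi(X_v)|>\theta/20]\le2e^{-d/(6400c_0)}.$$

Take a union bound over a $1/4$-net of unit vectors of size at most $9^{2d}$. For small $c_0$, with probability at least $1-e^{-d}$, every net vector satisfies $|w^\dagger(X_v-I)w|\le\theta/16$. On this event $\|X_v-I\|_{\rm op}\le\theta/8$.

By invariance under isometries, $\sigma=\rho^{1/2}X_v\rho^{1/2}/\operatorname{tr}(\rho X_v)$ has law $P_v(\rho,\cdot)$. On the same event,
$$\|\sigma-\rho\|_{\rm op}\le\frac{\theta/4}{1-\theta/8}\,\|\rho\|_{\rm op}\le\frac\theta d.$$

*Proof of (b).* All states in $\mathcal N$ have eigenvalues in $[\frac1{2d},\frac3{2d}]$. For $\sigma,\sigma'\in\mathcal N$, this gives $\sigma'\preceq(1+4\theta)\sigma$, and likewise with the two states exchanged. Hence
$$\operatorname{dist}(\sigma,\sigma')\le\|\log(\sigma^{-1/2}\sigma'\sigma^{-1/2})\|_F\le4\theta\sqrt d.$$
With $K_0=d/2$, every term in the exponent of Fact 4.1 is $O(D)$.

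*Proof of (c).* This is a complex analogue of the volume-ratio lemma of [CHL+23]. Let $B_1,B_F,B_{\rm op}$ be the unit balls of the three norms in $\mathcal H_0$. Let $M$ be the average of $\|H\|_{\rm op}$ over the Frobenius unit sphere. A standard Gaussian $G\in\mathcal H_0$ has $\mathbb E\|G\|_{\rm op}\le C\sqrt d$, so $M\le C/\sqrt d$.

The support function of $B_1$ is at most $\|\cdot\|_{\rm op}$. Urysohn's inequality therefore gives $\operatorname{vol}B_1\le M^D\operatorname{vol}B_F$. Polar coordinates and Jensen's inequality give $\operatorname{vol}B_{\rm op}\ge M^{-D}\operatorname{vol}B_F$. So the mass of $\mathcal B$ is at most $(\varepsilon dM^2/\theta)^D\le(C\varepsilon/\theta)^D$.

*Proof of (d).* By symmetry of the kernel and (b), every $\sigma\in\mathcal N$ satisfies
$$p_u(\rho,\sigma)\le C^D\inf_{\sigma'\in\mathcal N}p_{2u}(\rho,\sigma')\le C^D/\operatorname{Vol}(\mathcal N),$$
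where $\operatorname{Vol}$ is Riemannian volume. The density $\det(\sigma)^{-d}$ varies by a factor of at most $3^{d^2}$ on $\mathcal N$. The claim now follows from (c), after increasing $C_0$. ∎

## 5 A Basic Learning Result

Fix $b\ge1$, $\delta\in(0,1/2]$ and $\zeta\in(0,1/3]$. For a large absolute constant $C_1$, put
$$k=\lceil C_1(d+\log(1/\zeta))/\delta^2\rceil,\qquad m=2kb.$$
Consider the following nonadaptive subroutine.

1. Draw $Z\in\mathbb C^{d\times k}$ with density proportional to $e^{-\operatorname{tr}ZZ^\dagger}$, and set $V=ZZ^\dagger/(2k)$. Independently draw $M\sim\mathrm{Poisson}(m)$.
2. Abstain if $V\not\preceq I$ or $M>10m$.
3. Measure each of $M$ copies with $\{V,I-V\}$. Abstain if the outcome $V$ occurs.
4. Return the Hermitian matrix $Y=((2V)^{-1}-I)/b$.

**Lemma 5.1.** *The subroutine uses at most $20kb$ copies. On every state $\rho$, it answers with probability at least $(1-\zeta)\det(I+b\rho)^{-k}$. Given that it answers, with probability at least $1-\zeta$,*
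$$-2\delta(\rho+I/b)\preceq Y-\rho\preceq2\delta(\rho+I/b).\tag{7}$$

*Proof.* Given $Z$ with $V\preceq I$, the probability of answering is
$$e^{-b\operatorname{tr}(\rho ZZ^\dagger)}\cdot\Pr\big[\mathrm{Poisson}(m(1-\operatorname{tr}\rho V))\le10m\big].$$
The second factor is at least $1-e^{-m}\ge1-\zeta/2$.

Multiply the Gaussian density by the first factor. The result has total mass $\omega=\det(I+b\rho)^{-k}$, so the subroutine answers with probability at most $\omega$. After normalization, it is the law of $(I+b\rho)^{-1/2}G$ for a standard complex Gaussian matrix $G$.

Put $Q=GG^\dagger/k$. By the standard covariance bound [Ver18, Theorem 4.6.1], applied to real and imaginary parts, $\|Q-I\|_{\rm op}\le\delta$ with probability at least $1-\zeta/2$. On this event $V\preceq I$ and $\|Q^{-1}-I\|_{\rm op}\le2\delta$. Also,
$$Y-\rho=\tfrac1b(I+b\rho)^{1/2}(Q^{-1}-I)(I+b\rho)^{1/2},$$
which implies (7). So the subroutine answers and satisfies (7) with probability at least $(1-\zeta)\omega$. Both claims follow. ∎

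## 6 Learning a State with Postselection

We allow a rank promise in the next two theorems, since it requires no extra work. The case $r=d$ covers all states.

Call a state $\sigma$ *consistent* with $Y$ if (7) holds with $\sigma$ in place of $\rho$. Any two consistent states $\rho,\sigma$ satisfy
$$|w^\dagger(\rho-\sigma)w|\le2\delta\big(w^\dagger(\rho+\sigma)w+2/b\big)\quad\text{for all unit }w.\tag{8}$$

**Theorem 6.1.** *Let $0<\varepsilon\le1$. There is a nonadaptive single-copy protocol on $O(dr/\varepsilon^2)$ copies that, on every state of rank at most $r$, answers with probability at least $\exp(-O(dr/\varepsilon^2))$. Given that it answers, its error is at most $\varepsilon$ with probability at least $2/3$.*

*Proof.* Run the subroutine with $b=r$, $\delta=\varepsilon/12$ and $\zeta=1/3$. If it answers, output a consistent state $\sigma$ of rank at most $r$, or an arbitrary state if none exists. The bounds on copies and on answering follow from Lemma 5.1, since $\det(I+r\rho)\le e^r$.

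Suppose that (7) holds. Then $\rho$ is consistent, so $\sigma$ exists. Sum (8) over the at most $2r$ eigenvectors of $\rho-\sigma$ with nonzero eigenvalue. This gives $\|\rho-\sigma\|_1\le2\delta(2+4)=\varepsilon$. ∎

This completes the proof of Theorem 1.2. For infidelity, we run the subroutine at several scales.

**Theorem 6.2.** *Let $0<\gamma\le1/2$. There is a nonadaptive single-copy protocol on $O(dr\gamma^{-1}\log^2(1/\gamma))$ copies that, on every state of rank at most $r$, answers with probability at least $\exp(-O(dr/\gamma))$. Given that it answers, its infidelity is at most $\gamma$ with probability at least $2/3$.*

*Conversely, let $\gamma$ be below a small absolute constant and let $n\le cd^3/(\min\{\sqrt t,d\}\gamma)$. Every $t$-copy protocol on $n$ copies that is heralded for infidelity $\gamma$ on all states has yield at most $\exp(-cd^2/\gamma)$.*

*Proof.* The converse follows from Theorem 3.7 and the inequality $\|\rho-\sigma\|_1\le2\sqrt{1-F(\rho,\sigma)}$.

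For the protocol, let $J=\lceil\log_2(4/\gamma)\rceil$. For $j=0,\dots,J$, run the subroutine independently with
$$b_j=2^jr,\qquad\delta_j^2=2^j\gamma/500,\qquad\zeta_j=2^{-j}/6.$$
Answer only if all runs answer. In that case, output a state $\sigma$ of rank at most $r$ that is consistent with every run, or an arbitrary state if none exists.

Here $\delta_j\le1/2$ and $k_j=O((d+j)2^{-j}/\gamma)$. The number of copies is therefore $O(rJ(d+J)/\gamma)$. By concavity, $\log\det(I+b_j\rho)\le r\log(1+2^j)$. So the protocol answers with probability at least
$$\tfrac23\exp\Big(-r\sum_jk_j\log(1+2^j)\Big)=\exp(-O(dr/\gamma)).$$
The runs remain independent given that they all answer. Hence (7) holds for all of them with conditional probability at least $2/3$. Assume that it does.

By [FC95], the span of the supports of $\rho$ and $\sigma$ has an orthonormal basis whose outcome distributions $p,q$ satisfy $\sum_i\sqrt{p_iq_i}=\sqrt{F(\rho,\sigma)}$. This basis has at most $2r$ elements. With $x_i=p_i+q_i$,
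$$1-F(\rho,\sigma)\le\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\sum_i\frac{(p_i-q_i)^2}{x_i}.$$
For each $i$, take the least $j$ with $x_i\ge1/b_j$, if there is one. By (8), the $i$th term is at most $36\delta_j^2x_i$. There are three cases.

- The terms with $j=0$ total at most $72\delta_0^2$.
- If $j\ge1$, then $x_i<2/b_j$, and the term is at most $72\delta_0^2/r$.
- If there is no such $j$, the term is at most $x_i<2^{-J}/r$.

The sum is at most $216\delta_0^2+2^{1-J}\le\gamma$. ∎

Finally, we show that the dependence on $R$ in Theorem 3.7 is tight.

**Proposition 6.3.** *Let $0<\varepsilon\le R\le1/2$. There is a nonadaptive single-copy protocol on $O(d^2/\varepsilon^2)$ copies that, on every $\rho\in\mathcal N(I/d,R)$, answers with probability at least $\exp(-O(d^2R^2/\varepsilon^2))$. Given that it answers, its error is at most $\varepsilon$ with probability at least $2/3$.*

*Proof.* Let $m=C_2d^2/\varepsilon^2$ for a large absolute constant $C_2$. Define $\lambda\le R$ by $\sinh\lambda=R$, and put $s^2=d/(2mR^2)$.

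Draw $H=sG$ for a standard Gaussian $G\in\mathcal H_0$, and draw $M\sim\mathrm{Poisson}(m)$. Abstain if $\|H\|_{\rm op}>1$ or $M>100m$. Otherwise measure $M$ copies with $\{(I\pm H)/2\}$, and let $T$ be the sum of the observed signs. If $T\le4mR$, then with probability $e^{\lambda(T-4mR)}$ output a state nearest to $(I+2RH)/d$. Abstain in all other cases.

Write $\rho=(I+B)/d$ and $h=\operatorname{tr}(BH)/d$, and define
$$\omega(H)=\exp\big(m(\cosh\lambda-1)+mRh-4\lambda mR\big).$$
Given $H$ with $\|H\|_{\rm op}\le1$, the probability of answering is
$$\omega(H)\cdot\Pr[M_++M_-\le100m,\ M_+-M_-\le4mR],$$
where $M_\pm$ are independent Poisson variables with means $me^{\pm\lambda}(1\pm h)/2$. Since $|h|\le R$, their difference has mean at most $3mR$. Its variance equals the mean of their sum, which is at most $2m$. By the Markov and Chebyshev inequalities, the second factor is at least $0.98-2/(mR^2)\ge0.9$.

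Reweighting the law of $H$ by $\omega$ moves its mean to $s^2mRB/d=B/(2R)$ and keeps its covariance. Under the reweighted law, $2RH-B$ is distributed as $\sqrt{2d/m}\,G$. Its operator norm is at most $\varepsilon/2$ with probability at least $0.9$. On that event $\|H\|_{\rm op}\le1$, and any output is within $\varepsilon$ of $\rho$.

So the protocol answers with probability at most $\mathbb E\omega$, and answers correctly with probability at least $0.81\,\mathbb E\omega$. Jensen's inequality gives $\mathbb E\omega\ge e^{-4mR^2}$. ∎

## 7 Conclusion

For arbitrary mixed states, we found the optimal success probability of $t$-copy tomography below its usual error scale, up to a factor $e^{O(d^2)}$. For heralded tomography at small error, the usual copy lower bounds hold down to yield $\exp(-cd^2/\varepsilon^2)$. At yield $\exp(-Cd^2/\varepsilon^2)$, single-copy measurements reach the entangled rate, and no further postselection improves the order of that rate.

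Two questions remain open here. We have no matching lower bound on the exponent under a rank promise $r\ll d$, because our Brownian motion preserves the support of a state. We also do not know whether the logarithmic factors in the copy count of Theorem 6.2 are necessary.
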